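\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round,authoryear]{natbib}

\numberwithin{equation}{section}
\newtheorem{ass}{Assumption}[section]
\newtheorem{thm}[ass]{Theorem}
\newtheorem{pro}[ass]{Proposition}
\newtheorem{lma}[ass]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[ass]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hh}{\mathrm{H}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\Sh}{\hat{\mathbf{S}}}
\newcommand{\Gh}{\hat{\mathbf{G}}}
\newcommand{\Gam}{\hat{\boldsymbol{\Gamma}}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\tod}{\xrightarrow[T\to\infty]{\mathcal{D}}}

\begin{document}
\title{A short proof of the limit theorem for unmixing complex-valued long-range dependent processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
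\noindent
Lietz\'en, Viitasaari and Ilmonen derived the limiting distribution of a classical unmixing estimator for complex-valued processes with long memory. We give a short and self-contained proof of their theorem, under slightly weaker assumptions and with one necessary correction of sign. A deterministic estimate shows that the estimator only rescales the components, up to an error bounded by the sample cross-covariances. The limit of the scales is then found by averaging the driving Gaussian sequences over blocks. No non-central limit theorem is quoted, and no spectral measures are needed. The same estimate gives their linearization at general rates and, together with the Breuer--Major theorem, their Gaussian limit under short memory.
\end{abstract}

\section{Introduction}

Many multivariate time series in signal processing, biomedicine and finance are modeled as linear mixtures of uncorrelated latent series. A standard way to recover the latent series is to diagonalize the sample covariance matrix and one sample autocovariance matrix simultaneously, as in the AMUSE algorithm of \citet{tong}. For real-valued data and the usual square-root rate, the asymptotics of such estimators are known, see \citet{miettinen} and \citet[Theorem 2.1]{ilmonen}.

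\citet{lvi}, abbreviated LVI below, treated complex-valued processes and slower rates. Their main theorem, Theorem 4.16, gives the generally non-Gaussian limit of the estimator under long-range dependence. The proof obtains a rate of convergence through whitening, matrix square roots and an eigendecomposition. It then linearizes the estimating equations (their Theorem 4.5), and bounds cross-products and products of means separately. Finally, it quotes the non-central limit theorem of \citet{dm} and its multivariate extension by \citet{bt}. These two theorems are proved in the frequency domain, as is the recent Hilbert space version of \citet{duker}. We know of no other proof of the theorem of LVI. All our numbering and remarks refer to the arXiv version of March 2020.

Our proof has two ingredients. The first is a perturbation bound, read off from one entry of the eigenvector equation, whose error involves only the \emph{off-diagonal} entries of the two sample matrices. It replaces the whitening, the preliminary rate and the linearization. It also needs no rate for the diagonal of the sample autocovariance matrix. This closes a gap in the original argument, since that diagonal can converge too slowly for the linearization to be useful. The second ingredient replaces the two quoted limit theorems. We average a Gaussian sequence over a fixed number of blocks, and compute the resulting mean square error exactly. Apart from the basic identities for Hermite polynomials and Wiener--It\^o integrals, the tools are the min-max principle and the ergodic theorem.

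Both ingredients have classical roots. The first is a variant of first-order eigenvector perturbation theory, see \citet{glo}. In the second, the reduction to the leading Hermite polynomial is due to \citet{taqqu75}, and approximation by polynomials in finitely many Gaussian variables is also the strategy of \citet{dm}. Approximating Wick powers by those of a regularized field is standard in Euclidean field theory, see \citet{simon}, and see \citet{xu} for related limit theorems. The closest computation is that of \citet[Section 2]{nnt}, who construct Hermite variables from the increments of a fractional Brownian motion. We carry out this type of computation for an arbitrary long-range dependent sequence.

Section \ref{sec:gauss} collects notation, and Section \ref{sec:model} describes the model and the estimator. The results are stated in Section \ref{sec:asymp}. Section \ref{sec:ex} contains two examples, which explain the sign correction and the gap. The proofs are in Appendix \ref{app}.

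\section{Functions of Gaussian random variables}
\label{sec:gauss}

We write $M_T[w_t]=T^{-1}\sum_{t=1}^T w_t$ for a time average. The symbols $*$ and $\Hh$ denote the conjugate and the conjugate transpose.

Let $H_q$ be the monic Hermite polynomials for the standard Gaussian law. The Wick power of a centered Gaussian variable $X$ with variance $\sigma^2$ is $X^{\diamond q}=\sigma^qH_q(X/\sigma)$, which is a polynomial in $X$ and $\sigma^2$. For centered and jointly Gaussian $X$ and $X'$,
\begin{equation}
\label{eq:wick}
\E[X^{\diamond p}(X')^{\diamond q}]=\mathbf{1}_{\{p=q\}}\,q!\,(\E[XX'])^q .
\end{equation}
A function $f$ that is square-integrable for the standard Gaussian law has an expansion $\sum_{p\ge0}a_pH_p$. Its Hermite rank $q(f)$ is the least $p\geq1$ with $a_p\neq0$, and we put $a(f)=a_{q(f)}$. Constants have rank $\infty$.

\begin{dfn}
A \emph{driving sequence} is a real, centered, stationary Gaussian sequence $(\eta_t)$ of unit variance whose autocovariance function $r$ is either absolutely summable (short-range case), or satisfies $r(t)\sim Ct^{-D}$ with $C>0$ and $0<D\le1$ (long-range case). In the short-range case we set $D=1$.
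\end{dfn}

In the long-range case, $D=2-2H$ for the Hurst index $H$ used by LVI. In both cases, Equation \eqref{eq:wick} gives
\begin{equation}
\label{eq:cov}
|\mathrm{Cov}[f(\eta_1),f(\eta_{1+t})]|\le \mathrm{Var}[f(\eta_1)]\,|r(t)|^{q(f)}.
\end{equation}

We next recall the limiting variables. The multiple Wiener--It\^o integral $I_q$ with respect to a two-sided Brownian motion is a linear map on the symmetric functions in $L^2(\mathbb{R}^q)$. The variables $I_1(g)$ are centered and jointly Gaussian, and
\begin{equation}
\label{eq:ito}
\E[I_q(k)^2]=q!\,\|k\|_{L^2}^2,\qquad I_q(g^{\otimes q})=I_1(g)^{\diamond q}.
\end{equation}
For Equations \eqref{eq:wick} and \eqref{eq:ito}, see \citet[Chapters 3 and 7]{janson}. Given $0<D<1$, let
\[
g_s(x)=\kappa\,(s-x)^{-(1+D)/2}\,\mathbf{1}_{\{x<s\}},\qquad
\kappa^{-2}=\int_0^\infty (y+y^2)^{-(1+D)/2}\,dy .
\]
The substitution $x=\min(s,t)-|s-t|y$ shows that, for $s\neq t$,
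\begin{equation}
\label{eq:rho}
\int_{\mathbb{R}}g_s(x)g_t(x)\,dx=|s-t|^{-D}=:\rho(s,t).
\end{equation}
For $1\le q<1/D$ we have $\rho\in L^q((0,1]^2)$, so Tonelli's theorem allows us to define
\begin{equation}
\label{eq:Y}
Y_q=I_q\Big(\int_0^1g_s^{\otimes q}\,ds\Big).
\end{equation}
The law of $Y_q$, scaled to unit variance, is the $q$-Hermite distribution, see \citet{taqqu79}. It is Gaussian for $q=1$ and the Rosenblatt distribution for $q=2$.

\section{Mixing model and unmixing estimator}
\label{sec:model}

\begin{dfn}
\label{def:model}
A $\mathbb{C}^d$-valued process follows the \emph{mixing model} if $\mathbf{x}_t=\mathbf{A}\z_t+\boldsymbol{\mu}$, where $\mathbf{A}$ is nonsingular, $(\z_t)$ is centered and weakly stationary, and, for a fixed lag $\tau\ge1$,
\[
\E[\z_t\z_t^\Hh]=\Id,\qquad
\tfrac12\E[\z_t\z_{t+\tau}^\Hh+\z_{t+\tau}\z_t^\Hh]=\Lam=\mathrm{diag}(\lambda_1,\dots,\lambda_d),
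\]
with $\lambda_1>\dots>\lambda_d$.
\end{dfn}

We assume this model throughout. For $h\in\{0,\tau\}$, let $\Sh_h[\mathbf{x}]$ be the Hermitian part of
\[
\frac{1}{T-\max(h,1)}\sum_{t=1}^{T-h}(\mathbf{x}_t-\bar{\mathbf{x}})(\mathbf{x}_{t+h}-\bar{\mathbf{x}})^\Hh,
\qquad \bar{\mathbf{x}}=M_T[\mathbf{x}_t].
\]

\begin{dfn}
\label{def:est}
An \emph{unmixing estimator} is a random matrix $\Gam$ such that $\Gam\Sh_0[\mathbf{x}]\Gam^\Hh=\Id$ and $\Gam\Sh_\tau[\mathbf{x}]\Gam^\Hh$ is diagonal with nonincreasing entries.
\end{dfn}

By the spectral theorem, such a matrix exists whenever $\Sh_0[\mathbf{x}]$ is positive definite. The probability of this event tends to one in each theorem below, and $\Gam$ may be defined arbitrarily outside it.

The phases of the rows of $\Gam$ are free. We choose a diagonal unitary matrix $\hat{\mathbf{J}}$ for which
\[
\Gh=\hat{\mathbf{J}}\Gam\mathbf{A}
\]
has a nonnegative diagonal, and we abbreviate $\Sh_h=\Sh_h[\z]$. Since $\Sh_h[\mathbf{x}]=\mathbf{A}\Sh_h\mathbf{A}^\Hh$, the matrix $\Gh$ satisfies Definition \ref{def:est} for $\Sh_0$ and $\Sh_\tau$. LVI state their theorems for $\mathbf{A}=\Id$, in which case $\Gh=\hat{\mathbf{J}}\Gam$.

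\section{Asymptotic properties of the estimator}
\label{sec:asymp}

All the linear algebra that we need is contained in the following deterministic lemma.

\begin{lma}
\label{lma:matrix}
Let $S$ and $R$ be Hermitian matrices. Let $\varepsilon$ be the larger of the operator norms of $S-\Id$ and $R-\Lam$, and let $\delta\le\varepsilon$ be the largest modulus of an off-diagonal entry of $S$ or $R$ (zero if $d=1$). Suppose that $G$ has a nonnegative diagonal and
\[
GSG^\Hh=\Id,\qquad GRG^\Hh=L=\mathrm{diag}(l_1,\dots,l_d),\quad l_1\ge\dots\ge l_d .
\]
If $\varepsilon$ is small enough, then for all $j$ and all $k\ne j$,
\begin{gather}
G_{jk}=\OO(\delta),\qquad G_{jj}=S_{jj}^{-1/2}+\OO(\delta^2),\label{eq:crude}\\
(\lambda_k-\lambda_j)G_{jk}=\lambda_jS_{jk}-R_{jk}+\OO(\varepsilon\delta).\label{eq:fine}
\end{gather}
The threshold for $\varepsilon$ and the implied constants depend only on $\Lam$.
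\end{lma}

A first consequence is Theorem 4.5 of LVI, together with their Lemma 4.4.

\begin{thm}
\label{thm:lin}
Suppose that $\Sh_0-\Id=\OO_p(1/\alpha_T)$ and $\Sh_\tau-\Lam=\OO_p(1/\beta_T)$, where $\gamma_T=\min(\alpha_T,\beta_T)\to\infty$. Then $\hat{\mathbf{J}}\Gam-\mathbf{A}^{-1}=\OO_p(1/\gamma_T)$ and
\begin{align*}
\Gh_{jj}-1&=-\tfrac12\big([\Sh_0]_{jj}-1\big)+\OO_p(\gamma_T^{-2}),\\
(\lambda_k-\lambda_j)\Gh_{jk}&=\lambda_j[\Sh_0]_{jk}-[\Sh_\tau]_{jk}+\OO_p(\gamma_T^{-2}),\qquad j\ne k.
\end{align*}
\end{thm}

The leading minus sign in the first line appears in the proof given by LVI, but is missing from their statement.

\subsection{Gaussian limits under summable covariances}

For completeness, we record how Theorem 4.9 of LVI follows. Like the original proof, this deduction quotes the Breuer--Major theorem. It plays no role in the long-range case. Let $\boldsymbol{\psi}_t$ be the vectorization of the matrix with diagonal entries $\frac12(1-|z_t^{(j)}|^2)$ and off-diagonal entries
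\[
\frac{2\lambda_jz_t^{(j)}z_t^{(k)*}-z_t^{(j)}z_{t+\tau}^{(k)*}-z_{t+\tau}^{(j)}z_t^{(k)*}}{2(\lambda_k-\lambda_j)},\qquad j\neq k .
\]

\begin{thm}
\label{thm:short}
Let $\z_t=F(\boldsymbol{\eta}_t)$ have finite fourth moments, where $(\boldsymbol{\eta}_t)_{t\in\mathbb{Z}}$ is a centered stationary Gaussian process in $\mathbb{R}^\ell$ with absolutely summable auto- and cross-covariances. Then $\sqrt{T}\,\mathrm{vec}(\Gh-\Id)$ converges in distribution to a centered complex Gaussian vector with covariance matrix $\sum_{t\in\mathbb{Z}}\E[\boldsymbol{\psi}_0\boldsymbol{\psi}_t^\Hh]$ and relation matrix $\sum_{t\in\mathbb{Z}}\E[\boldsymbol{\psi}_0\boldsymbol{\psi}_t^\top]$.
\end{thm}

\subsection{Non-central limits under long-range dependence}

The next proposition is known from \citet{dm}, \citet{taqqu79} and \citet{bt}. We prove it directly.

\begin{pro}
\label{pro:nclt}
Let $(\eta_t)$ be a driving sequence, let $0<\theta<1/2$, and let $f$ be a square-integrable function whose rank $q=q(f)$ satisfies $qD\ge2\theta$. Then
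\[
T^\theta M_T\big[f(\eta_t)-\E[f(\eta_t)]\big]\tod
W(f,\theta):=\begin{cases}a(f)\,C^{q/2}\,Y_q,& qD=2\theta,\\ 0,& qD>2\theta.\end{cases}
\]
The convergence holds jointly for any finite collection of such pairs $(f,\theta)$.
\end{pro}

\begin{ass}
\label{ass:long}
We have $z_t^{(j)}=u_t^{(j)}+iu_t^{(j+d)}$ and $u_t^{(k)}=f_k(\eta_t^{(k)})$, where $\eta^{(1)},\dots,\eta^{(2d)}$ are independent driving sequences with exponents $D_k$, and $\E[(u_t^{(k)})^4]<\infty$. The number $\gamma\in(0,1/2)$ and the ranks $q_{1,k}=q(f_k)$ and $q_{2,k}=q(f_k^2)$ satisfy
\begin{itemize}
\item[(i)] $q_{2,k}D_k\ge2\gamma$ for every $k$,
\item[(ii)] $q_{1,k}D_k\ge\gamma$ for every $k$, with equality for at most one $k$.
\end{itemize}
\end{ass}

This covers Assumptions 4.10 and 4.13 of LVI. Their first assumption gives the above representation in distribution, with independent real and imaginary parts and independent components, and this suffices for a distributional limit. The $f_k$ are centered by Definition \ref{def:model}. Their second assumption concerns $\gamma=\frac12\min_kq_{2,k}D_k$ and reads
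\[
2\gamma<1,\qquad q_{1,k}D_k\ge\gamma,\qquad q_{1,j}D_j+q_{1,k}D_k>2\gamma\quad(j\ne k),
\]
where all indices run over the long-range sequences. Hence (i) and (ii) hold for these indices. They hold strictly for the short-range indices, where $D_k=1$. Unlike LVI, we do not require equality in (i) for any $k$.

Let $W_k$ denote the limits in Proposition \ref{pro:nclt} for $\eta^{(k)}$, built from independent Brownian motions for different $k$, and put
\[
U_k=W_k(f_k,\gamma/2),\qquad V_k=W_k(f_k^2,\gamma).
\]
We can now state the main theorem.

\begin{thm}
\label{thm:main}
Under Assumption \ref{ass:long},
\[
T^\gamma(\Gh-\Id)\tod\tfrac12\boldsymbol{\Upsilon},
\]
where $\boldsymbol{\Upsilon}$ is the real diagonal matrix with entries
\[
\boldsymbol{\Upsilon}_{jj}=U_j^2-V_j+U_{j+d}^2-V_{j+d}.
\]
\end{thm}

In the notation of LVI, $U_k=C_{1,k}Z_{q_{1,k}}$ and $V_k=C_{2,k}Z_{q_{2,k}}$. Theorem \ref{thm:main} is therefore their Theorem 4.16 with $C_{2,k}$ replaced by $-C_{2,k}$.

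\section{Two examples}
\label{sec:ex}

Neither example is used in the proofs. In both, $\eta^{(1)}$ is long-range dependent with $D_1<1/2$, the other driving sequences are short-range dependent, and $\gamma=D_1$.

The first example shows that the change of sign is necessary. Take $d=1$, $f_1=H_2/2$ and $f_2=H_1/\sqrt2$. Since $f_1^2=(H_4+4H_2+2)/4$, we have $q_{1,1}=q_{2,1}=2$, and the assumptions of LVI hold. Here $V_1=CY_2$ and $U_1=U_2=V_2=0$. Definition \ref{def:est} forces $|\Gam|=\Sh_0^{-1/2}$ when $\mathbf{A}=1$, so the limit is $-CY_2/2$, whereas the printed formula gives $CY_2/2$. These laws differ, because the Rosenblatt distribution has a positive third moment.

The second example shows why we use Lemma \ref{lma:matrix} in place of Theorem \ref{thm:lin}. Let $f_1$ be a nonzero multiple of $f=3H_1+H_2-H_3$. For standard Gaussian $X,X'$ with correlation $\varrho$, Gaussian integration by parts gives
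\[
\E[Xf(X)f(X')]=6\varrho(1-\varrho^2),\qquad \E[H_2(X)f(X)^2]=26 .
\]
Taking $\varrho=1$ shows that $q_{2,1}=2$. As $q_{1,1}=1$, the rank conditions of LVI hold. Suppose that the lag-$\tau$ correlation of $\eta^{(1)}$ lies in $(0,1)$. Then the first-order term in the Hermite expansion of $u_t^{(1)}u_{t+\tau}^{(1)}$ is a nonzero multiple of $\eta_t^{(1)}+\eta_{t+\tau}^{(1)}$. Its time average is Gaussian with standard deviation of exact order $T^{-\gamma/2}$. The higher terms have autocovariances $\OO(t^{-2\gamma})$ and are negligible in comparison. Thus $[\Sh_\tau]_{11}-\lambda_1$ has order $T^{-\gamma/2}$, and Theorem \ref{thm:lin} leaves a remainder $\OO_p(T^{-\gamma})$, as large as the quantity under study.

\appendix
\section{Appendix}
\label{app}

We start with two elementary facts about averages, and then prove the results in the order in which they were stated.

\begin{lma}
\label{lma:avg}
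\textup{(a)} Let $(w_t)$ be real, centered and weakly stationary, and let $0<\theta<1/2$. If its autocovariance $c$ is absolutely summable, or if $c(t)=\OO(t^{-b})$ with $b>2\theta$, then $M_T[w_t]=o_p(T^{-\theta})$.

\textup{(b)} For $h\in\{0,\tau\}$ and $\bar\z=M_T[\z_t]$,
\begin{equation}
\label{eq:center}
\Sh_h=\tfrac12M_T[\z_t\z_{t+h}^\Hh+\z_{t+h}\z_t^\Hh]-\bar\z\bar\z^\Hh+\OO_p(1/T).
\end{equation}
\end{lma}

\begin{proof}[Proof of Lemma \ref{lma:avg}]
(a) We may assume that $b<1$. The second moment of $M_T[w_t]$ is at most $2T^{-1}\sum_{t=0}^{T-1}|c(t)|$, which is $\OO(T^{-1})$ or $\OO(T^{-b})$, respectively.

(b) The summands that define $\Sh_h$ are bounded in $L^1$. Summing up to $T$ and dividing by $T$ therefore changes $\Sh_h$ by $\OO_p(1/T)$. Now
\[
M_T[(\z_t-\bar\z)(\z_{t+h}-\bar\z)^\Hh]=M_T[\z_t\z_{t+h}^\Hh]-\bar\z\,M_T[\z_{t+h}]^\Hh,
\]
and $M_T[\z_{t+h}]=\bar\z+\OO_p(1/T)$. Take Hermitian parts.
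\end{proof}

\begin{proof}[Proof of Lemma \ref{lma:matrix}]
The matrix $G$ is invertible and $G^\Hh G=S^{-1}$, so $G=\OO(1)$. For $v=G^\Hh w\neq0$ we have, uniformly in $w$,
\[
\frac{w^\Hh Lw}{w^\Hh w}=\frac{v^\Hh Rv}{v^\Hh Sv}=\frac{v^\Hh\Lam v}{v^\Hh v}+\OO(\varepsilon).
\]
Hence $l_j=\lambda_j+\OO(\varepsilon)$ by the min-max principle. Cancelling $G^\Hh$ in $GRG^\Hh=LGSG^\Hh$ gives $GR=LGS$. The entry $(j,k)$ of this identity is
\begin{equation}
\label{eq:entry}
(R_{kk}-l_jS_{kk})\,G_{jk}=\sum_{n\ne k}G_{jn}\,(l_jS_{nk}-R_{nk}).
\end{equation}
Let $j\neq k$. The factor on the left is $\lambda_k-\lambda_j+\OO(\varepsilon)$, and the right side is $\OO(\delta)$. Thus $G_{jk}=\OO(\delta)$. It follows that
\[
1=[GSG^\Hh]_{jj}=G_{jj}^2S_{jj}+\OO(\delta^2),
\]
which proves Equation \eqref{eq:crude}, since $G_{jj}\ge0$. In particular, $G_{jj}=1+\OO(\varepsilon)$. In Equation \eqref{eq:entry}, the left side is now $(\lambda_k-\lambda_j)G_{jk}+\OO(\varepsilon\delta)$, the term $n=j$ is $\lambda_jS_{jk}-R_{jk}+\OO(\varepsilon\delta)$, and the other terms are $\OO(\delta^2)$. This proves Equation \eqref{eq:fine}.
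\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lin}]
Apply Lemma \ref{lma:matrix} to $(S,R,G)=(\Sh_0,\Sh_\tau,\Gh)$, for which $\delta\le\varepsilon=\OO_p(1/\gamma_T)$. Use $s^{-1/2}=1-\frac12(s-1)+\OO((s-1)^2)$ near $s=1$, and $\hat{\mathbf{J}}\Gam-\mathbf{A}^{-1}=(\Gh-\Id)\mathbf{A}^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:short}]
We use the theorem of \citet{bm} in the form of \citet[Theorem 4]{arcones}, combined with the Cram\'er--Wold device. It states that if $(\mathbf{y}_t)$ is a centered stationary Gaussian vector process with absolutely summable auto- and cross-covariances, and $\mathbf{w}_t=\Phi(\mathbf{y}_t)$ is a centered square-integrable real vector, then $\sqrt T M_T[\mathbf{w}_t]$ is asymptotically centered Gaussian with covariance matrix $\sum_{t\in\mathbb{Z}}\E[\mathbf{w}_0\mathbf{w}_t^\top]$.

With $\mathbf{y}_t=(\boldsymbol{\eta}_t,\boldsymbol{\eta}_{t+\tau})$, this applies to the centered real and imaginary parts of $\z_t$, $\z_t\z_{t+h}^\Hh$ and $\boldsymbol{\psi}_t$. So $\bar\z\bar\z^\Hh=\OO_p(1/T)$, and by Equation \eqref{eq:center}, Theorem \ref{thm:lin} holds with $\gamma_T=\sqrt T$. It yields $\mathrm{vec}(\Gh-\Id)=M_T[\boldsymbol{\psi}_t]+\OO_p(1/T)$. Since $\E[\boldsymbol{\psi}_t]=\mathbf{0}$, the claim follows.
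\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:nclt}]
If $qD>2\theta$, the claim follows from Equation \eqref{eq:cov} and Lemma \ref{lma:avg}(a). If $qD=2\theta$, then $D<1$, and the previous case applies to $f-a(f)H_q$. It is thus enough to prove that
\[
Y_{q,T}:=(T^D/C)^{q/2}M_T[H_q(\eta_t)]\tod Y_q,\qquad\text{jointly for }1\le q<1/D .
\]

Put $X_T(s)=(T^D/C)^{1/2}\eta_{\lceil Ts\rceil}$ for $s\in(0,1]$, so that $Y_{q,T}=\int_0^1X_T(s)^{\diamond q}ds$. The covariance function of $X_T$ is
\[
\rho_T(s,t)=C^{-1}T^D\,r(\lceil Ts\rceil-\lceil Tt\rceil),
\]
and it converges to $\rho(s,t)$ for $s\ne t$. Since $r(n)=\OO((1+|n|)^{-D})$ and $1+|\lceil Ts\rceil-\lceil Tt\rceil|\ge T|s-t|$, the function $|\rho_T|$ is bounded by a fixed multiple of $\rho$. By dominated convergence,
\begin{equation}
\label{eq:Lq}
\rho_T\to\rho\quad\text{in }L^q((0,1]^2),\qquad 1\le q<1/D .
\end{equation}

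Divide $(0,1]$ into $m$ equal intervals. Let $P$ replace a function of $s$ by its average on each interval, and let $P_1$ and $P_2$ do so in the first and the second variable of a kernel. Define
\[
X_T^m=PX_T,\qquad X_\infty^m(s)=I_1((Pg)_s),\qquad
Y_{q,T}^m=\int_0^1X_T^m(s)^{\diamond q}\,ds\quad(T\le\infty),
\]
and write $Y_{q,\infty}=Y_q$ and $\rho_\infty=\rho$. For every $T\le\infty$, the covariance function of $X_T^m$ is $P_1P_2\rho_T$, and
\begin{equation}
\label{eq:error}
\E\big[(Y_{q,T}-Y_{q,T}^m)^2\big]
=q!\iint\big[\rho_T^q-2(P_1\rho_T)^q+(P_1P_2\rho_T)^q\big]=:\Delta_{q,m}(\rho_T),
\end{equation}
where the integral is over $(0,1]^2$. For $T<\infty$, this follows by expanding the square and using Equation \eqref{eq:wick}. For $T=\infty$, Equation \eqref{eq:ito} shows that the left side is
\[
q!\,\Big\|\int_0^1g_s^{\otimes q}\,ds-\int_0^1(Pg)_s^{\otimes q}\,ds\Big\|_{L^2}^2,
\]
and we expand this square by Tonelli's theorem and Equation \eqref{eq:rho}.

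The operators $P_1$ and $P_2$ are contractions of $L^q$. As $m\to\infty$, they converge to the identity on uniformly continuous kernels, and hence on every kernel in $L^q$. The map $\phi\mapsto\iint\phi^q$ is continuous on $L^q$. Consequently,
\[
\lim_{T\to\infty}\Delta_{q,m}(\rho_T)=\Delta_{q,m}(\rho),\qquad \lim_{m\to\infty}\Delta_{q,m}(\rho)=0 .
\]

For fixed $m$, the $m$ values of $X_T^m$ form a centered Gaussian vector. By Equation \eqref{eq:Lq}, its covariance matrix converges to the one for $T=\infty$. Each $Y_{q,T}^m$ is a fixed polynomial in these values and their variances. Therefore $(Y_{q,T}^m)_q$ converges in distribution to $(Y_{q,\infty}^m)_q$. For every bounded $1$-Lipschitz function $\varphi$, Equation \eqref{eq:error} now gives
\[
\limsup_{T\to\infty}\big|\E[\varphi((Y_{q,T})_q)]-\E[\varphi((Y_q)_q)]\big|\le2\sum_{1\le q<1/D}\Delta_{q,m}(\rho)^{1/2}.
\]
Letting $m\to\infty$ completes the proof.
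\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\varepsilon$ and $\delta$ be as in Lemma \ref{lma:matrix} with $S=\Sh_0$ and $R=\Sh_\tau$, and write $\bar u_k=M_T[u_t^{(k)}]$. By Proposition \ref{pro:nclt} and independence, jointly in $k$,
\begin{equation}
\label{eq:joint}
\Big(T^{\gamma/2}\bar u_k,\;T^\gamma M_T\big[(u_t^{(k)})^2-\E[(u_t^{(k)})^2]\big]\Big)\tod(U_k,V_k).
\end{equation}

Consider first the off-diagonal entries. Let $j\ne k$ in $\{1,\dots,2d\}$ and $h\in\{0,\tau\}$. By (ii), one of $U_j$ and $U_k$ is zero, so $\bar u_j\bar u_k=o_p(T^{-\gamma})$. By independence, the sequence $u_t^{(j)}u_{t+h}^{(k)}$ is centered, and its autocovariance is the product of those of $u^{(j)}$ and $u^{(k)}$. By Equation \eqref{eq:cov}, this product is absolutely summable if either driving sequence is short-range dependent. Otherwise it is $\OO(t^{-b})$ with $b=q_{1,j}D_j+q_{1,k}D_k>2\gamma$. Lemma \ref{lma:avg}(a) thus gives $M_T[u_t^{(j)}u_{t+h}^{(k)}]=o_p(T^{-\gamma})$. Up to $\OO_p(1/T)$, each off-diagonal entry in Equation \eqref{eq:center} is a linear combination of terms of these two kinds. Hence $\delta=o_p(T^{-\gamma})$.

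The diagonal entries in Equation \eqref{eq:center} are
\begin{equation}
\label{eq:diag}
[\Sh_h]_{jj}=\sum_{k\in\{j,\,j+d\}}\Big(M_T[u_t^{(k)}u_{t+h}^{(k)}]-\bar u_k^2\Big)+\OO_p(1/T).
\end{equation}
A stationary Gaussian sequence whose autocovariance tends to zero is ergodic \citep{maruyama}. By the ergodic theorem, $[\Sh_0]_{jj}\to1$ and $[\Sh_\tau]_{jj}\to\lambda_j$ in probability. So $\varepsilon=o_p(1)$, and Equation \eqref{eq:crude} yields
\[
\Gh=\mathrm{diag}\big([\Sh_0]_{11}^{-1/2},\dots,[\Sh_0]_{dd}^{-1/2}\big)+o_p(T^{-\gamma}).
\]
By Equations \eqref{eq:joint} and \eqref{eq:diag}, the variables $T^\gamma([\Sh_0]_{jj}-1)$ converge jointly in distribution to $-\boldsymbol{\Upsilon}_{jj}$. The derivative of $s^{-1/2}$ at $s=1$ is $-1/2$, and the theorem follows.
\end{proof}

\end{document}
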